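# Variable Elimination in Random k-SAT: a Transition to Universality, for Large k under Every Order

Claude

*Autonomous unpublished manuscript*

***Abstract.***
Davis–Putnam elimination replaces a formula F by the functions ∃X F for growing sets X of variables. Let F be a random k-CNF formula with n variables and a fixed clause density α below the satisfiability threshold. For large fixed k and α ≥ C₀(ln k)/k, I prove that with high probability the elimination of *any* ⌊n/k⌋ variables leaves a universal function: every nondeterministic circuit of size $n^{\gamma}$, for some γ > 0, is obtained from it by substitution. Unless NP ⊆ P/poly, no elimination order and no efficiently evaluable data structure can then keep the intermediate functions polynomial in size. The range of densities is optimal up to the constant C₀. For an order fixed in advance, the transition from polynomial time to universality is located exactly for every k ≥ 3. For k = 3 it lies at α ≈ 0.85.

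### *Introduction.*

The distinction between P and NP concerns worst cases. For random instances, the words "easy" and "hard" usually describe one particular algorithm, and it is seldom clear whether the instances or the algorithm are responsible. Schuh [1] met this difficulty in a heuristic study of variable elimination [2]. His recursion shows a jump in efficiency at a place unrelated to the satisfiability threshold. He asked whether the jump is real, and suggested that a separation of this kind might hold whatever procedure is used.

An elimination procedure has two choices to make: the order of the variables, and the way it stores the current function. It may use clauses, with or without removal of redundancy, or decision diagrams, or arbitrary circuits. I show that on random formulae there is a transition which, unless NP ⊆ P/poly, no choice of representation can move when the order is fixed. For large k the best choice of order moves it only by a factor Θ(log k), whereas the satisfiability threshold lies exponentially higher. Unlike in [1], "easy" will mean polynomial.

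The satisfiability threshold $\alpha_{\rm sat}(k)$ is now known to exist for every k ≥ 3 [3], and its value has been determined [4]. Above it, random formulae are hard for resolution [5] and for restricted calculi of decision diagrams [6]. Elimination with decision diagrams has also been analysed on crafted formulae [7]. Experiments on random formulae cover elimination [8] and compilation into several languages [9], and thresholds for compiling random 2-CNF into ordered decision diagrams are proved in [10]. All these lower bounds concern a specific calculus or data structure. Selman and Kautz [11] rule out all representations at once under the assumption NP ⊄ P/poly, but for specially constructed formulae.

The idea of finding a subdivided worst-case instance inside a random one was used in proof complexity by Austrin and Risse [12]. Two further obstacles arise here. The rest of the formula must remain satisfiable whatever the embedded instance does, even just below $\alpha_{\rm sat}$. And the eliminated set may be chosen by someone who has seen the whole formula.

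### *Algorithm.*

Fix k ≥ 3 and α > 0, and put d = kα/2. The random formula F has m = ⌊αn⌋ independent clauses $C_1,\dots,C_m$. Each is a uniform k-tuple of literals on distinct variables among $x_1,\dots,x_n$. "W.h.p." means with probability tending to 1 as n → ∞. Constants may depend on k and α unless they are called absolute.

To eliminate x, one replaces the clauses containing x or $\bar x$ by their resolvents on x, and discards tautologies and duplicates. Following [1], I call this procedure SPLIT. Once the set X has been eliminated, the current formula expresses the function

$$F_X=\exists X\,F$$

of the remaining variables Y. An *elimination procedure* is any method which removes the variables one at a time and holds a description of $F_X$ at each stage.

A function is ***s-universal*** if every function with a nondeterministic circuit of size at most s (inputs included) arises from it by replacing each variable with a constant or an input literal.

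**Theorem 1 (every order).** *There are absolute constants $k_0,C_0$ with the following property. If $k\ge k_0$ and $C_0(\ln k)/k\le\alpha<\alpha_{\rm sat}(k)$, then for some γ > 0, w.h.p. $F_X$ is $n^\gamma$-universal simultaneously for all sets X of ⌊n/k⌋ variables.*

The upper limit is exact, because above $\alpha_{\rm sat}$ every $F_X$ is w.h.p. constant. The lower limit is right up to $C_0$. Indeed, below the density

$$\min_{y>0}\frac{2y}{k(1-e^{-y})^{k-1}}=(2+o_k(1))\frac{\ln k}{k}$$

the pure literal rule w.h.p. removes all clauses [13]. In the order which that rule supplies, SPLIT creates no new clause.

For a fixed order, define

$$\varphi_d(w)=d(k-1)\,w^{k-2}(1-w)\,e^{dw^{k-1}} .$$

Let $d_k$ be the unique d with $\max_{0\le w\le1}\varphi_d(w)=1$, and put $\alpha_k=2d_k/k$. Then $\alpha_3\approx0.85$. Since $d/e\le\max\varphi_d\le de^d$, we have $\alpha_k=\Theta(1/k)$.

**Theorem 2 (fixed order).** *Let k ≥ 3 and eliminate in the order $x_1,x_2,\dots$. There is $t_k\in(0,1)$ such that the following hold.*

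*(i) If $\alpha<\alpha_k$, then w.h.p. SPLIT runs in polynomial time.*

*(ii) If $\alpha_k<\alpha<\alpha_{\rm sat}(k)$, then w.h.p. the function reached after $\lfloor t_kn\rfloor$ steps is $n^{1/4}$-universal.*

Call a representation *evaluable* if the value of the function at a given point can be computed in time polynomial in n and the length of the description.

**Corollary.** *Consider elimination procedures with any order in the range of Theorem 1, or with the fixed order in the range of Theorem 2(ii). Unless NP ⊆ P/poly, none that uses an evaluable representation keeps its descriptions polynomial with probability bounded away from zero. Without any assumption, one that uses CNF formulae w.h.p. needs $2^{n^{\Omega(1)}}$ clauses.*

*Proof.* Polynomial descriptions would give, for every large n, an $n^{\Omega(1)}$-universal function with a polynomial circuit. Every language in NP has polynomial nondeterministic circuits, so it would have polynomial circuits. For the second claim, substitute so as to obtain the parity of $n^{\Omega(1)}$ bits. ∎

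The assumption is necessary, since NP ⊆ P/poly gives polynomial circuits for all $F_X$.

### *Free subformulae.*

A subformula H of F is ***free*** if some assignment to the variables outside H satisfies all clauses outside H.

A *selection rule* picks a subfamily from every family of clauses indexed by a subset of {1,…,m}. It is ***stable*** if deleting an unselected clause does not change the selection. An example is the rule "take the first subformula of a prescribed kind, if there is one".

**Lemma 1.** *Let $\alpha<\alpha_{\rm sat}(k)$ and $u=o(n^{1-1/k})$. Uniformly over stable rules, the probability tends to zero that the subformula selected from F has at most u variables and is not free.*

The proof deletes one clause and controls the forced literals along the clause process. Arguments of this type occur in recent work on satisfiability thresholds [3, 14].

*Proof.* Choose ε > 0 with $\alpha+\varepsilon<\alpha_{\rm sat}$, and draw N = ⌊εn⌋ further clauses $E_1,\dots,E_N$. W.h.p. $F^+=F\wedge E_1\wedge\dots\wedge E_N$ is satisfiable.

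Apply the rule to F without $C_i$, and let $U_i$ be the set of variables of the selection. Let $\Phi_{ij}$ consist of $E_1,\dots,E_j$ and the unselected clauses other than $C_i$, where the literals on $U_i$ are deleted from those clauses of F whose index is less than i. Let $B_{ij}$ be the set of literals false in every solution of $\Phi_{ij}$, with $B_{ij}=\emptyset$ if there is no solution. Put $p_{ij}=|B_{ij}|/2n$.

Given $\Phi_{ij}$, the clause $E_{j+1}$ lies inside $B_{ij}$ with probability at least $(p_{ij}-k/2n)_+^k$. This turns a satisfiable formula into an unsatisfiable one, so it happens for at most one j. Summing over j and applying Hölder's inequality gives

$$\frac1N\sum_{j<N}\mathbb E\,p_{ij}^{\,k}=O(1/n),\qquad \frac1N\sum_{j<N}\mathbb E\,p_{ij}^{\,k-1}=O(n^{-1+1/k}). \tag{1}$$

Suppose that $F^+$ is satisfiable, and that the selection from F has a variable set U with |U| ≤ u and is not free. Fix j < N. Start from the unselected clauses together with $E_1,\dots,E_j$. Delete the literals on U from the unselected clauses, one clause at a time in the order of their indices. The formula is satisfiable at the start and unsatisfiable at the end.

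Let $C_i$ be the clause at which satisfiability is lost. By stability $U_i=U$, and the rest of the formula at that moment is $\Phi_{ij}$. Hence $C_i$ meets $U_i$, and each of its literals is on $U_i$ or belongs to $B_{ij}$.

Now $C_i$ is independent of $(U_i,\Phi_{ij})$. For every j, our event therefore has probability at most

$$\sum_{i\le m}O(u/n)\,\mathbb E\,(p_{ij}+u/n)^{k-1}.$$

By (1), the average over j is $O(un^{-1+1/k}+u^kn^{1-k})=o(1)$. ∎

Next I describe what is to be embedded. Let g(z) have a nondeterministic circuit of size s. Then g(z) = ∃v Γ(v,z) for a CNF formula Γ with O(s) clauses and two properties:

- each clause has three v-literals, repetitions allowed, and at most one z-literal;
- each v-literal occurs at most three times.

To obtain Γ, write down the usual clauses for the circuit, with a v-variable equated to each input, and pad them by repetition. Then give each occurrence of a v-variable its own copy, and tie the copies together cyclically by clauses $\bar v_i\vee v_{i+1}\vee v_{i+1}$.

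Given the partition into X and Y, we use three kinds of pieces.

- A ***gate*** is a clause with exactly three X-literals, called its *pins*.
- A ***fork*** is a variable x ∈ X, its centre, together with three clauses containing x and three containing $\bar x$. Each of these six clauses has exactly one further X-literal, a pin.
- A ***wire*** between pins a and b is a formula whose incidence graph is a tree. The variables of a and b occur once, as $\bar a$ and $\bar b$. Every other X-variable in it occurs twice, with opposite signs. It has at least one Y-variable, and each occurs once.

Gates and forks are called *hubs*. An ***X-copy*** of Γ has a gate for each clause and a fork with centre $x_v$ for each variable v. For each occurrence of v (of $\bar v$) in a clause, a wire joins a pin of that clause's gate to the pin of a fork clause containing $x_v$ (containing $\bar x_v$). No pin is used twice. Apart from these identifications all variables are distinct.

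**Lemma 2.** *If F contains a free X-copy of Γ, then g arises from $F_X$ by substitution.*

*Proof.* Make all Y-literals of the copy false, with one exception: if a clause of Γ has a z-literal, substitute it for one Y-literal in a wire at the corresponding gate. Now eliminate the pins and the inner X-variables of the wires. Unused fork clauses disappear, and each gate becomes its clause of Γ in the variables $x_v$.

Give the Y-variables outside the copy their values from the assignment witnessing freeness. The X-variables outside the copy can then be set so that all other clauses hold. ∎

### *Equations.*

The growth of wires is described by a random tree with parameters d and t = |X|/n. Its nodes are X-literals. A node a has a Poisson(d) number of clauses containing $\bar a$. Each of the k − 1 further literals of such a clause is independently a child node with probability t, and a Y-literal otherwise. We cut the tree at depth R.

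Every Y-literal is called *falsifiable*. A node above the cut is falsifiable if, in one of its clauses, all further literals are falsifiable. At depth R we declare either no node falsifiable (the *lower* convention) or every node (the *upper* convention).

A literal i levels above the cut is then falsifiable with probability $w_i$, where

$$w_{i+1}=1-t\,e^{-dw_i^{k-1}} \tag{2}$$

and $w_0=1-t$ or $w_0=1$, respectively. The two sequences converge monotonically to the least and the greatest fixed point of (2).

An ***exit*** is a node at depth R such that, in every clause on its path from the root, the k − 2 literals off the path are falsifiable. The expected number of exits is

$$\prod_{i<R}d(k-1)\,t\,w_i^{k-2}. \tag{3}$$

At a fixed point w we have $t=(1-w)e^{dw^{k-1}}$, so the factors in (3) tend to $\varphi_d(w)$.

**Lemma 3.** *If $d<d_k$, then (3) tends to 0 as R → ∞, for every t, under the upper convention. There is $t_k\in(0,1)$ such that for $d>d_k$ and $t=t_k$, (3) tends to ∞ under the lower convention.*

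*Proof.* The first claim follows from $\varphi_d<1$.

For the second, let $w^*\in(0,1)$ maximise $\varphi_{d_k}$. The function $(1-w)e^{d_kw^{k-1}}$ has derivative $\varphi_{d_k}(w)-e^{d_kw^{k-1}}<0$ for w > 0, so it decreases strictly from 1 to 0. Let $t_k$ be its value at $w^*$. Then $w^*$ is the only fixed point for the parameters $(d_k,t_k)$. Increasing d increases the least fixed point, so the limiting factor is at least $d/d_k>1$. ∎

### *Iteration.*

This section proves Theorem 2. A *Poisson formula* contains an independent Poisson number of copies of every clause. If its density is slightly smaller (larger) than α, it can be coupled so that w.h.p. it is contained in F (contains F).

**The hard side.** Let X consist of the first $\lfloor t_kn\rfloor$ variables. Valiant's universal circuit [15], of size O(s log s), gives an $n^{1/4}$-universal function g whose formula Γ needs at most $n^{1/3}$ hubs.

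It suffices to show that F w.h.p. contains an X-copy of Γ with at most √n variables. For then we select the first such copy, in a fixed order of the index sets. This rule is stable, so Lemmas 1 and 2 finish the proof.

Work in a Poisson formula with parameter between $d_k$ and d, and use the lower convention. By Lemma 3 there are R and K such that the tree has more than four exits on average, even if we count them only when the tree has at most K variables.

We keep a set of *seen* variables. To expand a literal a on a seen variable, inspect the clauses which contain $\bar a$ and whose other variables are all unseen. The variables of the clauses found become seen. Expansions of different literals inspect disjoint sets of possible clauses.

A *block* expands a root literal and its descendants down to depth R. It is abandoned, with no exits, if it fails to be a tree or exceeds K variables. As long as only o(n) variables are seen, the conditional law of a block converges uniformly to that of the tree with the same truncation. So a block has at most K exits, and at least three in conditional expectation.

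Starting from a pin, keep $2^i$ literals in generation i and run a block from each. By Azuma's inequality, these blocks produce at least $2^{i+1}$ exits with conditional probability at least $1-\exp(-2^i/2K^2)$. The product of these numbers over all i ≥ 0 is positive. Hence with probability bounded away from zero we reach a generation of size between $n^{0.6}$ and $2n^{0.6}$. Call its members the *tips* of the pin.

To make a hub, take an unseen x ∈ X and declare it seen. Expand $\bar x$ to look for a gate with pin x, or expand both x and $\bar x$ to look for a fork. With probability bounded away from zero the hub is found, on distinct variables, and all its pins acquire tips. So w.h.p. every hub is made within $\ln^2n$ attempts. All degrees are w.h.p. at most ln n, so only $n^{1/3+0.6+o(1)}=o(n)$ variables are seen.

To join two pins, look for a clause consisting of the negation of a tip of each pin and of k − 2 unseen Y-literals. These clauses have not been inspected, and their expected number is $\Omega(n^{0.2})$. W.h.p. we therefore find one for each required pair in turn, declaring its variables seen.

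Take this clause and the two paths leading to its tips. For each X-literal off the paths, add a tree of clauses witnessing that it is falsifiable. The result is a wire with O(log n) variables. The whole copy has $O(n^{1/3}\log n)$ variables, which proves (ii).

**The easy side.** Fix j and let X = {x₁,…,x_j}. The *core* is the largest subformula of F in which every X-literal that occurs also occurs negated. For x ∈ X, let Λ and 𝒦(x) be the smallest sets of literals and of clauses such that $x,\bar x\in\Lambda$ and

(∗) if a ∈ Λ and a core clause C contains $\bar a$, then C ∈ 𝒦(x) and the other X-literals of C lie in Λ.

This is a variant of the alternating paths of [16].

Consider a derived clause present after j steps, and let G be the set of original clauses in its derivation. The clause consists exactly of the Y-literals of G. Every X-literal of G is resolved away, so G lies in the core.

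Every clause E of the derivation inherits (∗) in the following form. If a ∈ Λ and $\bar a\in E$, then the other X-literals of E lie in Λ, and the original clauses used for E lie in 𝒦(x). Indeed, $\bar a$ belongs to one parent of E. The property for that parent puts its pivot literal into Λ, and so the property applies to the other parent too.

Taking x to be the last pivot gives G ⊆ 𝒦(x). Thus SPLIT holds at most $m+\sum_{x\in X}2^{|\mathcal K(x)|}$ clauses. It remains to prove that |𝒦(x)| = O(log n) with probability $1-o(n^{-2})$, uniformly in j and x.

Work in a Poisson formula containing F, with parameter below some $d'<d_k$, and use the upper convention. By Lemma 3 and compactness, for each t ∈ [0,1] we can choose R from a fixed finite set so that the tree with parameter d′ has at most 1/2 exit on average.

Expanding a now means revealing all unrevealed clauses which contain $\bar a$. A *collision* occurs if a further literal of such a clause is on a variable seen before, and it ends the current block. Run blocks, starting from the roots x and $\bar x$. After a block without collision, its exits become roots. After a collision, all unexpanded X-literals on seen variables become roots.

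When no root is left, all of 𝒦(x) has been revealed. To see this, note that every X-literal on a variable seen up to the last collision gets expanded. The clauses revealed later form trees, which (∗) can enter only through their roots. In these trees, a node that lies in a core clause is falsifiable, by induction upwards from the cut of its block. So (∗) reaches the cut of a block only at exits, and exits get expanded.

Each block is dominated by an independent copy of the tree with parameter d′. The size of that tree has exponential moments bounded uniformly in t. By Chernoff's bound, a stretch starting from z roots therefore ends, or meets a collision, after O(z + log n) clauses, except with probability $n^{-4}$.

Applying this three times, we reveal O(log n) clauses before either finishing or meeting a third collision. Three collisions among so few clauses have probability $O((\log^2n/n)^3)=o(n^{-2})$. This proves (i). ∎

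### *Influence of the elimination order.*

This section proves Theorem 1. Since X may now depend on F, exploration is of no use. Instead we show that the implications inside every X form an expander, and lay the wires along random walks.

Throughout, $k_0$ and $C_0$ are large, and M = 2⌊n/k⌋ is the number of X-literals. Put

$$\eta=(\ln k/d)^{1/4},\qquad\theta=\sqrt\eta,\qquad\lambda=2\theta .$$

The choice of $C_0$ makes these numbers as small as we wish.

**Step 1: expansion.** Call a clause *binary* if it has exactly two X-literals. For distinct X-literals a and b, let A(a,b) count the binary clauses containing both, and put A(a,a) = 0. For a fixed X, the expected row sum is $D=d(1-1/k)^{k-1}+o(1)$, which lies in [d/3, d/2].

Delete the binary clauses containing a literal whose row sum exceeds 2D (compare [17]), and call the resulting matrix A′. Put $T(a,b)=A'(\bar a,b)/D$. Let J be the matrix with all entries 1/M.

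**Lemma 4.** *W.h.p. $\|T-J\|\le\theta$ for every X.*

*Proof.* We use a lemma of Bilu and Linial [18]. Let E be a real symmetric matrix with zero diagonal whose rows have ℓ₁-norm at most Δ, and write E(I,I′) for the sum of its entries over I × I′. If β ≤ Δ and $|E(I,I')|\le\beta\sqrt{|I||I'|}$ for all disjoint I and I′, then ‖E‖ is at most an absolute constant times β(1 + ln(Δ/β)).

There are at most $k^M$ triples (X,I,I′) with I and I′ disjoint sets of X-literals. For each of them, A(I,I′) is binomial with mean D|I||I′|/M + O(1). By Bernstein's inequality, a deviation of $4M\sqrt{D\ln k}$ has probability at most $2k^{-5M}$. So w.h.p. all triples satisfy

$$\bigl|A(I,I')-D|I||I'|/M\bigr|\le9\eta^2DM. \tag{4}$$

Splitting the literals at random into two classes extends (4) to overlapping sets, with 40 in place of 9. Apply this to the set of literals with row sum above 2D and the set of all X-literals. It follows that at most $80\eta^2DM$ clauses were deleted.

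Now let I and I′ be disjoint, with $1\le|I|\le|I'|$, and put $\nu=\sqrt{|I||I'|}$. I claim that

$$|A'(I,I')-D\nu^2/M|\le200\,\eta D\nu. \tag{5}$$

For ν ≥ ηM this follows from (4) and the bound on deletions. For ν < ηM we have $D\nu^2/M\le\eta D\nu$, so only an upper bound on A′(I,I′) is needed. If $|I|\le\eta^2|I'|$, then $A'(I,I')\le2D|I|\le2\eta D\nu$.

In the remaining case $\nu\le|I'|\le\nu/\eta$, and we ignore X altogether. The number of clauses of F meeting both I and I′ is binomial with mean at most $d\nu^2/M$. Put y = ν/(ηM) < 1. The number exceeds $10\eta d\nu\le30\eta D\nu$ with probability at most $(y/3)^{10\eta d\nu}$. The number of pairs of sets of the given sizes is at most

$$(2en/\nu)^{2\nu/\eta}\le\bigl(3k/(y\eta)\bigr)^{2\nu/\eta}\le(3/y)^{2\eta d\nu},$$

where the last step uses $\eta d=\eta^{-3}\ln k$. The product of the two bounds is at most $(y/3)^{8\nu}=O(n^{-8})$. Summing over the sizes proves (5).

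The rows of A′ − DJ have ℓ₁-norm at most 3D, and its diagonal entries are o(1). The quoted lemma bounds its norm by an absolute constant times Dη ln(1/η), which is at most θD. Finally, T − J is obtained from (A′ − DJ)/D by permuting the rows. ∎

We need three further properties, all of which hold w.h.p.

- **(P1)** For every X and every set Q of at least M/2 X-literals, at least m/400 clauses are gates with all pins in Q.
- **(P2)** The incidence graph of F has maximum degree at most ln n. For r = ⌊κ ln n⌋, with κ > 0 small, it has at most $n^{3/2}$ pairs of vertices within distance r, and at most √n vertices on cycles of length at most r.
- **(P3)** Any j ≤ √n clauses contain at least 2j variables.

For (P1), a clause qualifies with probability at least 1/200 when k is large. The failure probability $e^{-m/1600}$ then outweighs the at most $k^M$ choices of (X,Q). In (P2) the degree bound is standard, and the expected numbers of short paths and cycles are $ne^{O(r)}$ and $e^{O(r)}$. Property (P3) fails with probability at most $\sum_{1\le j\le\sqrt n}\binom mj\binom n{2j}(2j/n)^{kj}=o(1)$.

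In Steps 2 and 3, F is any formula satisfying Lemma 4 and (P1)–(P3), and X is arbitrary. All estimates are uniform in both.

**Step 2: a random walk.** Repeatedly remove a literal whose row sum in T, over the remaining literals, is less than 1/2. As long as the removed set B satisfies 0 < |B| ≤ M/4,

$$|B|/2>T(B,B^c)\ge3|B|/4-\theta\sqrt{|B|M}.$$

So the process stops with $|B|\le16\theta^2M$.

Let Q be the remaining set. Let P be the stochastic matrix obtained by restricting T to Q and normalising its rows. A step from a to b uses a binary clause containing $\bar a$ and b, chosen uniformly among those counted by A′. A given clause is thus used with probability at most 2/D.

For a vector f on Q with sum zero, $\|Pf\|\le2\|Tf\|\le\lambda\|f\|$. Hence $\|P-J_Q\|\le\lambda$, where every row of $J_Q$ is the uniform distribution μ on Q. The stationary distribution π satisfies $\pi-\mu=\pi(P-J_Q)$, and therefore

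$$\|\pi-\mu\|\le2\lambda\|\mu\|,\qquad |P^i(a,b)-\pi(b)|\le2\lambda^i,\qquad\|\pi\|,\ \|\mu P^i\|=O(n^{-1/2}). \tag{6}$$

Call b ∈ Q *good* if π(b) ≥ 1/(2M). By (6), all but $80\theta^2M$ X-literals are good. By Lemma 4, all but $16\theta^2M$ X-literals receive T-weight at least 1/2 from good literals. So at least half of the variables in X are centres of six distinct binary clauses as required for a fork, with every pin the negation of a good literal. Fix one such fork for each of these centres.

**Step 3: a random copy.** Put $h=2\lceil2\ln n/\ln(1/\lambda)\rceil$ and ℓ = ⌊r/10⌋. Fix δ ∈ (0,1/4] with $\lambda^\ell\le n^{-2\delta}$ for large n. By (6),

$$P^i(a,b)=O(n^{-2\delta})\ \ (i\ge\ell),\qquad |P^i(a,b)-\pi(b)|\le2n^{-2}\ \ (i\ge h/2). \tag{7}$$

In particular $P^h(a,b)\ge1/(4M)$ when b is good.

Let Γ need $q\le n^{\min(\delta/5,\,0.04)}$ hubs. Choose the gates independently and uniformly among those with pins in Q. Choose the forks in the same way among those just fixed. For a wire from a gate pin a to a fork pin $\bar b$, take an independent walk of h steps from a, conditioned to end at b.

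Call a copy ***induced*** if every other clause of F contains at most one of its variables.

**Lemma 5.** *With probability 1 − o(1), these choices form an induced X-copy of Γ.*

*Proof.* Call a literal *heavy* if its π-mass exceeds $n^{\delta-1}$. Call two literals *close* if their variables are within distance 10 in the incidence graph. Each literal is close to $n^{o(1)}$ others. We exclude four events:

- (a) two hubs, that is, gate clauses or fork centres, are within distance r;
- (b) a walk visits a literal which is heavy, or within distance 4 of a cycle of length at most r;
- (c) two literals at least ℓ steps apart on one walk are close;
- (d) a literal which is not heavy, and is at least ℓ steps from both ends of its walk, is close to a literal of another walk.

By (P2), event (a) has probability $O(q^2n^{-1/2})$.

The two ends of a given walk are independent, with point probabilities O((ln n)/n). The law of the walk is therefore at most $O(\ln^2n)$ times the law of an unconditioned walk started from μ. Event (b) concerns at most $2n^{1-\delta}$ literals. By (6) and Cauchy–Schwarz, it has probability at most $qn^{-\delta/2+o(1)}$. By (7), event (c) has probability at most $qn^{-2\delta+o(1)}$.

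For (d), condition on the hubs and on the other walks. The walk is at c after i steps with probability

$$P^i(a,c)\,P^{h-i}(c,b)\,/\,P^h(a,b).$$

For ℓ ≤ i ≤ h/2 this is at most $2P^i(a,c)=O(n^{-2\delta})$. For h/2 ≤ i ≤ h − ℓ and c not heavy, it is $O(n^{\delta-1}\cdot n^{-2\delta}\cdot n)=O(n^{-\delta})$. So (d) has probability at most $q^2n^{-\delta+o(1)}$. All four bounds tend to zero.

Assume that none of the events occurs. Our choices map the incidence graph of the intended copy, the *pattern*, into the incidence graph of F. This map is injective on the neighbours of each vertex. Indeed, clauses have distinct variables, the clauses of a fork are distinct, and consecutive clauses along a wire or at a pin contain opposite literals. Also, every pattern vertex is within distance 4 of a position on a walk.

Take two distinct pattern vertices whose images are within distance 2. The walk positions near them carry close literals. If these positions lie on one walk, they are fewer than ℓ steps apart, by (c). Otherwise both are within ℓ steps of an end, by (b) and (d), and these ends belong to the same hub, by (a). In both cases the two vertices are joined in the pattern by a path of length at most 4ℓ + 12 ≤ r − 2. The image of this path is a non-backtracking walk.

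If the two images coincide, this walk contains a cycle. If they are distinct variables of a clause outside the image, that clause closes a cycle. Either cycle has length at most r and meets the image, contrary to (b). ∎

It remains to find an induced copy which is free. Two arguments cover the two ends of the range.

**Step 4: low density, $\alpha\le2^{k/3}$.** Cut two disjoint clauses of length ⌊k/2⌋ out of each clause of F. The resulting 2m clauses are distributed as independent random clauses, conditioned on an event of probability bounded away from zero.

Achlioptas and Peres [19] proved that $\alpha_{\rm sat}(j)\ge2^j\ln2-O(j)$. So for large k these 2m clauses are w.h.p. satisfiable. Then some assignment makes two literals true in every clause of F, and this assignment shows that every induced copy is free.

**Step 5: high density, $2^{k/3}<\alpha<\alpha_{\rm sat}$.** We cannot simply select an X-copy and apply Lemma 1, because X depends on F. Instead we select a larger random subformula without looking at X, and show that for each X it is likely to contain a copy. This is affordable because the walks are now short: $\lambda\le2^{-k/30}$, and so h ≤ 200(ln n)/k.

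Independently of F and of each other, mark each variable with probability $p_1$, and each sequence of h distinct clause indices with probability $p_2$, where

$$p_1=n^{-0.95},\qquad p_2=\min\{1,\ n^{1.05}(6/d)^h\}.$$

A *chain* is a sequence of distinct indices $i_0,\dots,i_{h+1}$ such that

- consecutive clauses share a variable;
- the sequence $(i_1,\dots,i_h)$ is marked;
- $C_{i_0}$ contains a marked variable, and $C_{i_{h+1}}$ contains a different one.

Let H\* consist of all clauses which contain a marked variable or lie on a chain. For each fixed marking, this is a stable rule. The expected number of chains is at most

$$m^{h+2}(k^2/n)^{h+1}k^2p_1^2p_2=O\bigl(n^{0.15}(12k)^h\bigr)=O(n^{0.2})$$

for large k. The expected number of clauses with a marked variable is $O(n^{0.05})$. So H\* w.h.p. has at most √n clauses, and by Lemma 1 it is w.h.p. free. By Markov's inequality, F w.h.p. has the following property.

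- **(P4)** With probability at least 3/4 over the marks, H\* is free and has at most √n clauses.

Fix F with all the properties above, and then fix any X and Γ. We couple the marks with the random copy of Step 3. For each hub, draw a Poisson(ln²n) number of independent samples and use the first. Given the hubs, do the same for each walk. With probability 1 − o(1) no list of samples is empty. If one is, make that choice separately.

Mark the centre of every sampled fork and the first pin variable of every sampled gate. By Poisson splitting, variables are marked independently, each with probability $O(q\ln^3n/n)\le p_1$.

Likewise, mark the index sequence of every sampled walk whose clauses are distinct. A given sequence has probability at most $4M(2/D)^h\le4M(6/d)^h$ per sample. So, conditionally on the hub samples, sequences are marked independently with probability at most $p_2$. Add independent extra marks to raise the probabilities to exactly $p_1$ and $p_2$.

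The marking now has the prescribed law. By Lemma 5, with probability 1 − o(1) the random copy H is induced and contained in H\*. By (P4) there is an outcome in which, in addition, H\* is free and has at most √n clauses.

Each clause of H\* outside H has at most one variable in H. By (P3), any j such clauses contain at least j variables outside H. Hall's theorem gives each of these clauses its own variable outside H, which we set so as to satisfy it. The clauses outside H\* are satisfied by variables outside H\*. Hence H is free.

In both density ranges, F w.h.p. contains a free X-copy for every X and for every Γ of the size allowed in Step 3. Lemma 2 proves Theorem 1, with any γ < min(δ/5, 0.04). ∎

### *Discussion.*

Variable elimination does undergo a sharp transition far from the satisfiability threshold, and its cause lies in the intermediate functions themselves. Below $\alpha_k$, the fixed order produces only polynomially many clauses. Between $\alpha_k$ and $\alpha_{\rm sat}$ it produces a function which expresses arbitrary nondeterministic computations. Removing redundant clauses, which shifts the transition in the model of [1], therefore cannot shift this one. Under the assumption NP ⊄ P/poly, neither can any evaluable representation.

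The results have definite limits. They concern procedures which retain the function $F_X$, and they do not show that deciding satisfiability is hard. They say nothing about the runaway curve of [1], which counts repeated clauses separately. Theorem 1 needs large k, and I have not optimised $k_0$, $C_0$ or γ. The exact position of the transition for the best order remains open, as does hardness under every order for k = 3.

### *References.*

[1] B. R. Schuh, Easy/Hard Transition in k-SAT, arXiv:1411.2901 (2014).

[2] M. Davis, H. Putnam, A computing procedure for quantification theory, J. ACM 7 (1960).

[3] G. Carenini, ECCC Report 2026/229. An alternative proof is in OpenAI, A limiting satisfiability threshold for every fixed clause size, preprint (2026).

[4] D. Achlioptas, F. Vorobyev, The random k-SAT threshold, arXiv:2612.21251 (2026).

[5] V. Chvátal, E. Szemerédi, Many hard examples for resolution, J. ACM 35 (1988).

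[6] L. Friedman, Y. Xu, Exponential lower bounds for refuting random formulas using ordered binary decision diagrams, ECCC Report 2013/018.

[7] S. Mengel, Bounds on BDD-based bucket elimination, arXiv:2306.00886 (2023).

[8] R. Dechter, I. Rish, Directional resolution: the Davis–Putnam procedure, revisited, KR 1994.

[9] J. Gao, M. Yin, K. Xu, Phase transitions in knowledge compilation: an experimental study, arXiv:1104.0843 (2011).

[10] A. de Colnet, A. Laarman, J. H. Lee, The compilability thresholds of 2-CNF to OBDD, arXiv:2603.15463 (2026).

[11] B. Selman, H. Kautz, Knowledge compilation and theory approximation, J. ACM 43 (1996).

[12] P. Austrin, K. Risse, Perfect matching in random graphs is as hard as Tseitin, SODA 2022.

[13] M. Molloy, Cores in random hypergraphs and Boolean formulas, Random Structures & Algorithms 27 (2005).

[14] P. Zakharov, Threshold existence for random NAE-k-SAT and random hypergraph 2-colourability, arXiv:2611.01338 (2026).

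[15] L. G. Valiant, Universal circuits, STOC 1976.

[16] D. A. Plaisted, A. Yahya, A relevance restriction strategy for automated deduction, Artificial Intelligence 144 (2003).

[17] U. Feige, E. Ofek, Spectral techniques applied to sparse random graphs, Random Structures & Algorithms 27 (2005).

[18] Y. Bilu, N. Linial, Lifts, discrepancy and nearly optimal spectral gap, Combinatorica 26 (2006), Lemma 3.3.

[19] D. Achlioptas, Y. Peres, The threshold for random k-SAT is 2ᵏ log 2 − O(k), J. Amer. Math. Soc. 17 (2004).
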